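\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,cite,indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Recycled Sketches for the High Order Interpolatory Decomposition:\\
Greedy Pivots Can Fail, Random Pivots Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many fibers of a tensor can be selected reliably from one Gaussian sketch with $\ell$ rows, when the sketch is downdated after each selection and never redrawn. For greedy pivoting we construct fixed matrices that learn the sketch through the pivots. Their singular values decay geometrically, yet with probability $0.9$ the error stagnates while its sketch becomes exponentially small. This happens for both QR-type and LU-type elimination with one pivot per step. A second construction shows an exponential loss for LU-type elimination with any fixed block size. We then prove that sampling one pivot at a time, in proportion to the squared sketched column norms, removes the exponential loss. With QR-type elimination, four Gaussian vectors suffice for every matrix and every number $k\ge 2r$ of pivots: the expected Frobenius error is at most $2(k+1)^{r/(k+1)}$ times the best rank-$r$ error. With LU-type elimination, which reads only the selected rows and columns after sketching, eight vectors give a quasi-polynomial factor, and $O(k^{\varepsilon})$ vectors give a polynomial factor for fixed $\varepsilon>0$. All results are for exact arithmetic.
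\end{abstract}

\section{Introduction}

The Tucker format \cite{KB} compresses a tensor $\mathcal X\in\R^{I_1\times\cdots\times I_d}$ as
\begin{equation}\label{hoid}
\mathcal X\approx\widehat{\mathcal X}=\mathcal G\times_1C_1\times_2C_2\cdots\times_dC_d .
\end{equation}
In the higher order interpolatory decomposition (HOID) \cite{DM,Saibaba}, the columns of each $C_i$ are fibers of $\mathcal X$. The factors therefore stay sparse, non-negative or integer when the data are. The price is that good fibers have to be found. The discrete empirical interpolation method (DEIM) \cite{SE} spends one singular vector on each of them.

The L-DEIM of Gidisu and Hochstenbach \cite{GH} selects more indices than it has vectors. Cao, Wei and Xie \cite{CWX} combined it with a small Gaussian sketch of each unfolding, and obtained a fast HOID that takes about two fibers per vector. Their error bound is governed by the first singular value that was not computed, so it gives the additional fibers no credit. This raises the question studied here. Can a few vectors select many fibers, with an accuracy that reflects the number of fibers?

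The natural way to try is to \emph{recycle} the sketch. One forms $\Omega A$ once, with $\Omega\in\R^{\ell\times m}$ Gaussian and $A\in\R^{m\times n}$ an unfolding. After each pivot one downdates it to $\Omega R$, where $R$ is the new residual. This device underlies randomized complete pivoting \cite{MG}, randomized column pivoted QR \cite{DG,MQHG,XGL}, and the IterativeCUR algorithm \cite{PPNM}. All of them choose pivots greedily, and all perform very well in experiments.

The difficulty in analyzing them is that $R$ depends on $\Omega$ through the earlier pivots. In \cite{MG,XGL} it is argued from the Johnson--Lindenstrauss lemma that logarithmically many rows keep every pivot column within a constant factor of the largest residual column. That lemma, however, concerns vectors that are independent of $\Omega$. The authors of \cite{PPNM} name the dependence as a possible drawback that has not been observed, and the survey \cite[Section 11.6.4]{EKN} notes that IterativeCUR largely lacks an a priori convergence theory. The recent rates for exact greedy and random pivoting \cite{Gilles,Epperly,GW} do not involve a sketch. Divan and Gilles \cite{DGi} treat sketched random pivoting by using three fresh Gaussian vectors per step, hence $3k$ vectors for $k$ pivots.

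We show that the answer depends on how the pivots are drawn from the sketch. Throughout, $\Delta_r$ is the Frobenius error of the best rank-$r$ approximation, and arithmetic is exact.

\emph{Greedy pivots can fail.} Let $L=\ell(\ell+\log k)\le k$. Theorem \ref{thm-greedy} gives a matrix of order $O(k)$ with $\sigma_j\le e^{-c(j-1)/L}$ on which, with probability $0.9$, the error is still at least $c/L$ after $k$ single greedy pivots. The same matrix defeats QR-type and LU-type elimination. It also shows that the constant factor guarantee for logarithmic sketches mentioned above is false in general. Theorem \ref{thm-block} treats LU-type elimination with any block size, which is the selection procedure of IterativeCUR. For single LU-type pivots, $k=2r$, $\log k\le\ell\le k$ and matrices of order $O(r)$, the worst ratio of the error to $\Delta_r$ turns out to be $e^{\Theta(r/\ell)}$, up to polynomial factors. Hardt and Woodruff \cite{HW} showed that an adversary who observes the answers can break a linear sketch. Here there is no observer: the matrix is fixed in advance, and the elimination itself carries out the attack.

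\emph{Random pivots converge.} Suppose each pivot is sampled in proportion to the squared norms of the sketched columns, as in adaptive sampling and randomly pivoted Cholesky \cite{DV,CETW}. For QR-type elimination and even $\ell\ge4$, Theorem \ref{thm-main} gives
\begin{equation}\label{intro}
\frac1{k+1}\sum_{t=0}^{k}\E\,\frac{\|R_t\|_F^2}{\|\Omega R_t\|_F^2}\le\frac1{\ell-2}
\end{equation}
for every matrix and every $k$ below its rank, where $R_t$ is the residual after $t$ pivots. The right side is exactly the worst case for a \emph{fresh} sketch. It follows that four vectors and $O(r\log r)$ fibers give expected error $O(\Delta_r)$. For LU-type elimination and $k\ge2r$ we obtain, with probability $0.9$, an error of $m^{O(1+\log k/\log\ell)}\Delta_r$ for even $\ell$ between $8$ and $4m$. The idea that randomized answers protect a reused sketch is familiar from differential privacy \cite{HKMMS}, where about $\sqrt k$ independent copies serve $k$ adaptive steps. Our argument is different. It computes the law of $\Omega$ given the pivots, and shows that elimination destroys information about $\Omega$ as fast as the pivots reveal it.

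Section 2 describes the selection procedure and collects some tools. Section 3 is devoted to greedy pivoting. Section 4 analyzes random pivoting and derives the error bounds for the HOID. Section 5 concludes.

\section{Preliminaries}
\subsection{Background on tensors}

We write $\|\cdot\|$ for the vector $2$-norm and the spectral norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A Gaussian matrix has independent standard normal entries. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $\Delta_r^2=\Delta_r(A)^2=\sum_{j>r}\sigma_j^2$.

The columns of the mode-$i$ unfolding $X_{(i)}$ are the mode-$i$ fibers of $\mathcal X$, and its rows are slices. With the core $\mathcal G=\mathcal X\times_1C_1^\dagger\cdots\times_dC_d^\dagger$, the approximation (\ref{hoid}) is an orthogonal projection of $\mathcal X$, and
\begin{equation}\label{modes}
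\max_i\|(I-C_iC_i^\dagger)X_{(i)}\|_F\le\|\mathcal X-\widehat{\mathcal X}\|_F\le\sum_{i=1}^d\|(I-C_iC_i^\dagger)X_{(i)}\|_F ;
\end{equation}
see \cite[Lemma 2.1]{Saibaba} for the upper bound. Every matrix is, up to zero columns, an unfolding of a tensor of any order $d\ge2$. Both upper and lower bounds therefore reduce to selecting columns of a matrix $A\in\R^{m\times n}$.

\subsection{Subset selection with a recycled sketch}

Algorithm \ref{alg} has two pivot rules and two kinds of elimination. The residuals $R_t$ need not be formed, since a step uses only $u_t$ and $w_t^\T R_t$. \emph{Orthogonal} (QR-type) elimination needs one column of $A$ and one product with $A^\T$ per step, and the sketch replaces the column norms. \emph{Cross} (LU-type) elimination needs only one column and one row, that is, one fiber and one slice.

\begin{algorithm}[htb]
\caption{Index selection with a recycled sketch}\label{alg}
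{\bf Require:} $A\in\R^{m\times n}$, number of indices $k$, sketch size $\ell$.
\begin{algorithmic}[1]
\State Draw a Gaussian matrix $\Omega\in\R^{\ell\times m}$. Set $R_0=A$ and $Y=\Omega A$.
\For{$t=0,1,\ldots,k-1$}
\State Choose $j_t$ to maximize $\|Y(:,j)\|$ (\emph{greedy}),
\Statex\hspace{3em}or draw $j_t=j$ with probability $\|Y(:,j)\|^2/\|Y\|_F^2$ (\emph{random}).
\State $u_t=R_t(:,j_t)$.
\State $w_t=u_t/\|u_t\|$ (\emph{orthogonal}),
\Statex\hspace{3em}or $w_t=e_i$ for the first $i$ that maximizes $|u_t(i)|$ (\emph{cross}).
\State $R_{t+1}=R_t-u_t(w_t^\T R_t)/(w_t^\T u_t)$, \quad $Y=Y-\Omega u_t(w_t^\T R_t)/(w_t^\T u_t)$.
\EndFor
\State {\bf return} $j_0,\ldots,j_{k-1}$.
\end{algorithmic}
\end{algorithm}

The following facts hold by induction on $t$. The vectors $w_t$ are orthonormal. The columns of $R_t$ are the projections of those of $A$ onto $\mathcal L_t=\{w_0,\ldots,w_{t-1}\}^\perp$ along the span of the selected columns. In particular $\|R_t\|_F\ge\Delta_t$, and $\|R_t\|_F$ bounds the error of the orthogonal projection onto that span. Moreover,
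\begin{equation}\label{kappa}
\|u_t\|^2\le\kappa\,(w_t^\T u_t)^2,\qquad\text{with }\kappa=1\text{ (orthogonal) or }\kappa=m\text{ (cross)}.
\end{equation}

Each step lowers the rank by one, and the algorithm stops if the residual vanishes. In the upper bounds we may therefore assume $k<\operatorname{rank}(A)$. For the analysis we let the algorithm choose one more pivot $j_k$, and we put
\[
K=k+1,\qquad\rho_t=\frac{\|R_t\|_F^2}{\|\Omega R_t\|_F^2},\qquad\rho=\max_{t\le k}\rho_t,\qquad V=\prod_{t=0}^k\|\Omega R_t\|_F^2 .
\]
We denote by $t_*\le k$ the step that minimizes the computable quantity $\|\Omega R_t\|_F$.

\subsection{Auxiliary estimates}

The first lemma turns a bound on $\rho$ into an error bound. Determinant arguments of this kind are known \cite{DPW,Gilles}, and we claim no novelty for it.

\begin{lemma}\label{lem-det}
Let $k\ge2r$, and let $D=\sum_J\det(A(:,J)^\T A(:,J))$, where $J$ runs over ordered $K$-tuples.
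\begin{enumerate}
\item[(a)] If $J=(j_0,\ldots,j_k)$ is a pivot sequence, then $\prod_{t=0}^k(w_t^\T u_t)^2\le\det(A(:,J)^\T A(:,J))$.
\item[(b)] $D\le K^r\Delta_r^{2(K-r)}\prod_{t<r}\Delta_t^2$.
\item[(c)] If $V\le\xi B^KD$ with $\xi\ge1$ and $B\ge\|\Omega\|^2$, then $\|R_{t_*}\|_F\le\sqrt{\xi K}\,B\rho\,\Delta_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $A(:,J)$ is $[u_0,\ldots,u_k]$ times a unit triangular matrix, and $w_i^\T u_t=0$ for $i<t$. So the product equals $\det([w_0,\ldots,w_k]^\T A(:,J))^2$, and the $w_t$ are orthonormal.

(b) By the Cauchy--Binet formula, $D=K!\sum_{i_1<\cdots<i_K}\sigma_{i_1}^2\cdots\sigma_{i_K}^2$. Since $i_t\ge t$, the sum over $i_t$ contributes at most $\Delta_{t-1}^2$ for $t\le r$. The other indices contribute at most $\Delta_r^{2(K-r)}/(K-r)!$.

(c) We have $\Delta_t^2\le\rho\|\Omega R_t\|_F^2$ for $t<r$, and $\|R_{t_*}\|_F^2\le\rho\|\Omega R_t\|_F^2$ for $r\le t\le k$. Multiplying these inequalities and using (b) gives
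\[
\|R_{t_*}\|_F^{2(K-r)}\le\xi(B\rho)^KK^r\Delta_r^{2(K-r)} .
\]
Now use $B\rho\ge1$ and $r\le K-r$.
\end{proof}

For a fixed matrix $R$ with $\|R\|_F=1$ and for $\lambda>0$,
\[
\E e^{-\lambda\|\Omega R\|_F^2/2}=\prod_i(1+\lambda\sigma_i(R)^2)^{-\ell/2}\le\lambda^{-\ell/2}.
\]
Markov's inequality with $\lambda=\ell y$ shows that, for every fixed $R\ne0$,
\begin{equation}\label{small}
\mathbb P\left(\|R\|_F^2>y\|\Omega R\|_F^2\right)\le\left(\frac{e}{\ell y}\right)^{\ell/2}.
\end{equation}

The next fact is standard. It follows from Bernstein's inequality on a $1/4$-net of the unit sphere \cite[Chapters 2--4]{Vershynin}.

\begin{lemma}\label{lem-net}
Let $v_1,\ldots,v_p\in\R^\ell$ be independent, and either all Gaussian or all uniform on the sphere of radius $\sqrt\ell$. If $p\ge C\ell$, then with probability at least $1-e^{-cp}$ every unit vector $x$ satisfies $\sum_s|v_s^\T x|\ge p/4$ and $\sum_s(v_s^\T x)^2\le4p$.\end{lemma}

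\section{Greedy pivoting on a recycled sketch}

Our examples offer the algorithm pairs of almost equal columns $z\pm\epsilon h$. The greedy choice of sign is correlated with the sketch of $h$, and the elimination that follows makes this sketch smaller. The algorithm thus runs a stochastic descent method that steers the residual of $h$ toward the null space of $\Omega$.

Let $\eta_1,\ldots,\eta_N\in[0,1/2]$ with $\sum\eta_s^2\le1$. In $\R^{2N+1}$ define
\[
z_s=\frac{e_{2s-1}+e_{2s}}{\sqrt2},\qquad h=\sum_{s=1}^N\eta_s\frac{e_{2s-1}-e_{2s}}{\sqrt2}+\Big(1-\sum_s\eta_s^2\Big)^{1/2}e_{2N+1}.
\]
These vectors are orthonormal, so $\Omega h$ and the $g_s=\Omega z_s$ are independent Gaussian vectors. We consider the square matrix with columns
\begin{equation}\label{family}
\lambda_0h\qquad\text{and}\qquad\lambda_s(z_s\pm\epsilon_sh),\quad s=1,\ldots,N .
\end{equation}
Here all $\lambda_s>0$, and $\epsilon_s/\eta_s\in(0,1]$, with $\epsilon_s=0$ if $\eta_s=0$. For orthogonal elimination we require $\epsilon_s=\eta_s$.

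\begin{lemma}\label{lem-res}
Suppose that the pivots so far are the columns $\lambda_s(z_s+\omega_s\epsilon_sh)$ for $s\in S$, with signs $\omega_s$. Put
\[
v=h-\sum_{s\in S}\omega_s\eta_sz_s,\qquad\nu=1+\sum_{s\in S}\epsilon_s\eta_s\in[1,2].
\]
Then the residuals of the other columns are
\[
\lambda_0v/\nu,\qquad-2\omega_s\lambda_s\epsilon_sv/\nu\quad(s\in S),\qquad\lambda_s(z_s\pm\epsilon_sv/\nu)\quad(s\notin S).
\]
The distance from $h$ to the span of the pivot columns is at least $1/2$.
\end{lemma}
\begin{proof}
We have $h-v/\nu=\nu^{-1}\sum_{s\in S}\omega_s\eta_s(z_s+\omega_s\epsilon_sh)$, which lies in the span of the pivots. For the formulas it is thus enough to check that $v$ and the $z_s$ with $s\notin S$ lie in $\mathcal L_{|S|}$.

In the orthogonal case this holds because $v^\T(z_s+\omega_s\eta_sh)=0$ for $s\in S$. In the cross case we use induction. All entries of $v$ have modulus at most one. So, for $s\notin S$ with $\eta_s>0$, the largest entry of $z_s+\omega\epsilon_sv/\nu$ is in row $2s-1$ if $\omega=1$, and in row $2s$ if $\omega=-1$. The new vector $v-\omega\eta_sz_s$ vanishes in that row and in the earlier pivot rows. If $\eta_s=0$, it vanishes in both rows $2s-1$ and $2s$.

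Finally, the distance equals $(1+\sum_{s\in S}\epsilon_s^2)^{-1/2}$.
\end{proof}

We call the first two types of residual columns \emph{hidden}, and we call pair $s$ \emph{used} if $s\in S$. Write $x=\Omega v$. When pair $s$ is used, $x$ is replaced by $x-\omega_s\eta_sg_s$.

\subsection{One pivot at a time}

\begin{theorem}\label{thm-greedy}
Let $\ell\ge1$, $k\ge2$ and $L=\ell(\ell+\log k)\le k$. There is a square matrix $A$ of order at most $Ck$, with $\sigma_j\le e^{-c(j-1)/L}$ for all $j$, that has the following property. Run Algorithm \ref{alg} with the greedy rule and either kind of elimination, continuing past step $k$ if necessary. With probability at least $0.9$ there is a step $T\ge k$ such that
\begin{enumerate}
\item[(a)] the first column of $A$ has distance at least $c/L$ from the span of the first $T$ pivot columns, so that each of $R_0,\ldots,R_T$ has a column of norm at least $c/L$;
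\item[(b)] $\|\Omega R_T\|_F\le Cke^{-ck/L}$;
\item[(c)] $\min_{t<k}\|u_t\|\le e^{-ck/L}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the matrix.} Let $c_0>0$ be a lower bound, valid for all $\ell$, on $\mathbb P(\ell<\chi_\ell^2\le4\ell)$, and let $c_1=c_0/8$. With a large absolute constant $C_1$, set
\[
W=\lceil C_1(\ell+\log k)\rceil,\quad M=\frac{48W\sqrt\ell}{c_1},\quad\gamma=\frac{W^2}{M^2},\quad q=1-\gamma,\quad\beta=\frac{10}M .
\]
For $C_1$ large we have $M\gamma\ge800$ and $W\ge100$. Also $q^2\ge3/4$, $M\le CL$ and $\gamma/W\ge c/L$.

Let $i_*$ be the least even integer not below $2k/(c_0W)$, and let $N=W(i_*+1+\lceil1/\gamma\rceil)\le Ck$. In (\ref{family}) take
\[
\lambda_s=\epsilon_s=\eta_s=\beta q^{s/W},\qquad\lambda_0=2\beta^2 .
\]
Then $\sum\eta_s^2\le\beta^2W/(2\gamma)=50/W\le1/2$. The nonzero singular values of this matrix are the numbers $\sqrt2\eta_s$ and $(4\beta^4+2\sum\eta_s^4)^{1/2}\le2\beta$. We define $A$ by dividing it by $2\beta$, so that $\sigma_j\le q^{(j-1)/W}$. Scaling does not affect the pivots, and we work with the unscaled matrix until Step 4.

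\emph{Step 2: a good event.} Put $y_s=\eta_sg_s$ and $a_i=\beta\sqrt\ell\,q^i$, and let $B_i=\{s:a_{i+1}<\|y_s\|\le a_i\}$. Define $\zeta_s$ by $q^{\zeta_s}=\|g_s\|/\sqrt\ell$. Then $s\in B_i$ if and only if $s\in[W(i-\zeta_s),W(i+1-\zeta_s))$, and this interval contains $W$ integers. The $\zeta_s$ are independent and identically distributed, so $\E|B_i|\le W$. With probability at least $c_0$ we have $-1/\gamma\le\zeta_s<0$. In that case the $W$ integers lie in $[1,N]$ whenever $0\le i\le i_*$, and hence $\E|B_i|\ge c_0W$.

The directions $y_s/\|y_s\|$ are uniform and independent of the norms. By Chernoff's bound and Lemma \ref{lem-net}, with probability at least $0.99$ we have, for all $0\le i\le i_*$ and all $x\in\R^\ell$,
\begin{equation}\label{good}
\frac{c_0W}2\le|B_i|\le2W,\qquad\sum_{s\in B_i}\frac{|y_s^\T x|}{\|y_s\|}\ge\frac{c_1W\|x\|}{\sqrt\ell}.
\end{equation}
By Markov's inequality, with probability at least $0.98$,
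\begin{equation}\label{good2}
\|\Omega h\|^2+\sum_s\|y_s\|^2\le100\ell=M^2a_0^2 .
\end{equation}
From now on we assume (\ref{good}) and (\ref{good2}).

\emph{Step 3: the descent.} By Lemma \ref{lem-res}, an unused pair has sketches $y_s\pm\eta_s^2x/\nu$. The greedy rule prefers the sign with $\omega_sy_s^\T x\ge0$, so using the pair has the effect
\begin{equation}\label{descent}
\|x_{\rm new}\|^2=\|x\|^2-2|y_s^\T x|+\|y_s\|^2 .
\end{equation}
Suppose $\|x\|\le2Ma_i$ and $j\in\{i,i+2\}$. Then the hidden columns have sketch norm at most $2\beta^2\|x\|\le400a_i/M\le a_j-a_{j+1}$. The larger sketch norm in an unused pair lies between $\|y_s\|$ and $\|y_s\|+200a_i/M$. Therefore:
\begin{quote}
$(*)$ If some unused pair has $\|y_s\|>a_j$, then the next pivot comes from an unused pair with $\|y_s\|>a_{j+1}$.
\end{quote}

Let $T_i$ be the first step at which all pairs with $\|y_s\|>a_i$ have been used. We claim the following for even $i$ with $0\le i\le i_*$. Up to step $T_i$, no hidden column and no pair with $\|y_s\|\le a_{i+1}$ has been chosen; and $\|x\|\le Ma_i$ at step $T_i$.

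As long as no hidden column is chosen, (\ref{good2}) and (\ref{descent}) give $\|x\|\le Ma_0$. So the claim for $i=0$ follows from $(*)$.

Assume the claim for some even $i\le i_*-2$, and let $\bar x$ be the value of $x$ at step $T_i$. Apply $(*)$ with $j=i+2$ inductively over the steps from $T_i$ to $T_{i+2}$. Only pairs in $B_i\cup B_{i+1}\cup B_{i+2}$ are used. There are at most $6W$ of them, so throughout this phase
\[
\|x-\bar x\|\le6Wa_i\le Ma_i/8,
\]
which keeps $(*)$ applicable. If $\|\bar x\|\le Ma_i/2$, the phase ends with $\|x\|\le\frac58Ma_i\le Ma_{i+2}$.

Suppose instead that $\|\bar x\|>Ma_i/2$. Every pair in $B_{i+1}$ is used during this phase, and has $\|y_s\|\ge a_i/2$. By (\ref{good}), the negative terms in (\ref{descent}) add up in modulus to at least
\[
a_i\left(\frac{c_1WMa_i}{2\sqrt\ell}-2W\cdot6Wa_i\right)=12W^2a_i^2 .
\]
So the phase ends with
\[
\|x\|^2\le(M^2-12W^2+6W)a_i^2\le(1-6\gamma)M^2a_i^2\le M^2a_{i+2}^2 .
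\]
This proves the claim.

\emph{Step 4: conclusion.} Take $T=T_{i_*}\ge i_*c_0W/2\ge k$. The first column of $A$ is $\beta h$, so (a) follows from Lemma \ref{lem-res}. At step $T$ every column of the unscaled residual has sketch norm at most $2a_{i_*}$. Hence $\|\Omega R_T\|_F\le\sqrt{(2N+1)\ell}\,q^{i_*}$, which gives (b). One of the first $k$ pivots comes from a pair $s\ge k$, and has norm at most $2\eta_s/(2\beta)\le q^{k/W}$. This gives (c).
\end{proof}

\subsection{Blocks of pivots}

Block algorithms choose $b\le\ell$ columns from the current sketch $Y$ before they downdate it. The usual rules are $b$ steps of column pivoted QR on $Y$, and the DEIM (LU with partial pivoting) on the first $b$ columns of $Y^\T$. The chosen columns are then eliminated in turn. The DEIM rule with cross elimination is the default selection procedure of IterativeCUR \cite{PPNM}.

Under either rule, the $i$th column of a round maximizes $\|P_iY(:,j)\|$. Here $P_i$ is the orthogonal projector onto the vectors that are orthogonal to the $i-1$ columns of $Y$ already chosen in that round. These vectors are taken from $\R^\ell$ for pivoted QR, and from $\operatorname{span}(e_1,\ldots,e_i)$ for the DEIM.

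\begin{theorem}\label{thm-block}
Let $b\le\ell\le k$ and $b<r\le k$, and let $k$ be a multiple of $b$. There is a square matrix $A$ of order at most $Ck$ with
\[
\Delta_r\le Ck^5\exp\left(-\frac{cr}{b^2(\ell+\log k)}\right)
\]
that has the following property. For either block rule with cross elimination, with probability at least $0.9$, the first column of $A$ has distance at least $1$ from the span of the $k$ selected columns.
\end{theorem}
\begin{proof}
Let $n_0=\lfloor(r-1)/b\rfloor\ge r/(2b)$. With large absolute constants $C_2$ and $C_3\ge256$, put
\[
L=\lceil C_2b(\ell+\log k)\rceil,\quad p=\lceil C_3k\rceil,\quad\theta_t=L^{-1/2}2^{-t/L},\quad\varepsilon=17L^22^{-n_0/L}.
\]
In (\ref{family}) take $N=n_0b+p$. Set $\eta_{tb}=\theta_t$ for $1\le t\le n_0$, and let all other $\eta_s$ be zero. Then $\sum\eta_s^2\le1/\ln4<1$. Set
\[
\lambda_0=2,\qquad\lambda_s=\Gamma^{n_0b+1-s}\ \ (s\le n_0b),\qquad\lambda_s=\varepsilon\ \ (s>n_0b),\qquad\epsilon_s=\eta_s/\lambda_s,
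\]
where $\Gamma$ is chosen below. Without the last $2p$ columns the matrix has rank $n_0b+1\le r$. Hence $\Delta_r\le\sqrt{2p}\,\varepsilon$, which gives the stated bound. Hidden columns have sketch norm at most $2\|x\|$.

The DEIM rule reads only the first $b$ rows of $\Omega$. For that rule we discard the others and replace $\ell$ by $b$ below, keeping the same $L$.

\emph{Step 1: the order of the first $n_0b$ pivots.} We have $\|x\|\le2\|\Omega\|$. An unused pair $s\le n_0b$ has sketches $\lambda_sg_s+O(\|\Omega\|)$, and all other sketches are bounded independently of $\Gamma$. If the pairs are used in the order $1,2,\ldots$, then the projector in force when pair $s$ is due depends only on the earlier $g$'s of its round. Almost surely it does not annihilate $g_s$. So for $\Gamma$ large enough, this order occurs with probability at least $0.99$.

Let $x_t$ be the value of $x$ after round $t$ under this order, and let $\hat g_t=g_{tb}$. Then
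\[
x_t=x_{t-1}-\theta_t\omega_t\hat g_t,\qquad\omega_t=\operatorname{sign}(\hat g_t^\T Px_{t-1}),
\]
where $P$ is a uniformly random orthogonal projector of rank $\ell-b+1$, independent of $\hat g_t$ and $x_{t-1}$.

\emph{Step 2: the descent.} Let $\xi_t=\omega_t\hat g_t^\T x_{t-1}/\|x_{t-1}\|$. By rotation invariance, the pairs $(\xi_t,\|\hat g_t\|)$ are independent and identically distributed. Moreover $\E\xi_t=\sqrt{2/\pi}\,\E X$ with $X=\|Pe_1\|$. The variable $X^2$ has a beta distribution (or equals $1$ if $b=1$), with $\E X^2=(\ell-b+1)/\ell\ge1/b$ and $\E X^4\le3(\E X^2)^2$. H\"older's inequality gives $\E X\ge(3b)^{-1/2}$, and hence
\[
\E\xi_t\ge\mu:=1/(3\sqrt b).
\]
Put $M=\mu L/20$ and $\zeta_t=\xi_t-\|\hat g_t\|^2/(2M)$. For $C_2$ large, $\E\zeta_t\ge\mu/2$, and $\zeta_t$ has bounded subexponential norm. Also $\mu^2L\ge(C_2/9)\log k$. By Bernstein's inequality and a union bound, with probability at least $0.97$ we have $\|x_0\|\le10\sqrt\ell\le M\theta_1$, $\max_t\|\hat g_t\|\le M$, and
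\begin{equation}\label{window}
\sum_{u=1}^L2^{-u/L}\zeta_{t+u}>\frac{\mu L}8>2M\qquad\text{whenever }0\le t\le n_0-L .
\end{equation}

Let $\tau\le n_0$ be the last index with $\|x_\tau\|\le M\theta_{\tau+1}$. Then $\|x_{\tau+1}\|\le2M\theta_{\tau+1}$ if $\tau<n_0$. For $t\ge\tau+2$, the inequality
\[
\|x-y\|\le\|x\|-\frac{x^\T y}{\|x\|}+\frac{\|y\|^2}{2\|x\|}
\]
gives $\|x_t\|\le\|x_{t-1}\|-\theta_t\zeta_t$. If $\tau+1+L\le n_0$, then (\ref{window}) would make $\|x_{\tau+1+L}\|$ negative. So $\tau\ge n_0-L$, and
\[
\|x_{n_0}\|\le(L+1)M\theta_{\tau+1}\le L^22^{-n_0/L}=\varepsilon/17 .
\]

\emph{Step 3: the remaining pivots.} With probability at least $0.99$, Lemma \ref{lem-net} holds for the last $p$ vectors $g_s$. For a unit vector $y$, any $k$ of the numbers $|g_s^\T y|$ then sum to at most $2\sqrt{kp}\le p/8$. So one of the others is at least $1/8$. Taking $y$ in the range of $P_i$, we see that some unused pair has score at least $\varepsilon/8>2\|x_{n_0}\|$. The next pivot therefore comes from one of the last $p$ pairs, and it leaves $x$ unchanged. No hidden column is chosen among the first $k$ pivots, and Lemma \ref{lem-res} completes the proof.
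\end{proof}

A union bound shows that the dependence on $r/\ell$ cannot be made worse.

\begin{theorem}\label{thm-union}
Let $k\ge2r$ and $\mathcal N=\min\{2^{m+n},(n+1)^k\}$. With the greedy rule and cross elimination, Algorithm \ref{alg} satisfies
\[
\|R_{t_*}\|_F\le Cm^2n\sqrt{k+1}\,\mathcal N^{2/\ell}\Delta_r
\]
with probability at least $0.9$.
\end{theorem}
\begin{proof}
A residual is determined by the sets of pivot rows and columns, and also by the sequence of pivot columns. So at most $\mathcal N$ residuals can occur. By (\ref{small}) and Markov's inequality, with probability at least $0.9$ we have $\rho\le(e/\ell)(20\mathcal N)^{2/\ell}$ and $\|\Omega\|^2\le20\ell m$. The greedy rule and (\ref{kappa}) give $\|\Omega R_t\|_F^2\le nm\|\Omega\|^2(w_t^\T u_t)^2$. Apply parts (a) and (c) of Lemma \ref{lem-det} with $\xi=1$ and $B=nm\|\Omega\|^2$.
\end{proof}

Take $k=2r$. Theorem \ref{thm-union} gives a polynomial factor when the number of indices is a constant multiple of $\ell$, which is the regime in which the L-DEIM is used. For $b=1$, $\log k\le\ell\le k$ and matrices of order $O(r)$, Theorems \ref{thm-block} and \ref{thm-union} together show that the worst factor is $e^{\Theta(r/\ell)}$, up to polynomials in $r$.

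\section{Randomization of the pivots}

Throughout this section we use the random rule in Algorithm \ref{alg}, and $\ell$ is even.

\subsection{The recycled sketch remains accurate}

We need two lemmas. The first is a form of Marcus's inequality for permanents \cite{Marcus}, and is the only place where the parity of $\ell$ matters.

\begin{lemma}\label{lem-gauss}
Let $\Psi$ have an even number $\ell$ of independent $N(0,\Sigma)$ rows, with $\Sigma$ positive definite. For real vectors $u,u_0,\ldots,u_{t-1}$,
\[
\E\Big[\|\Psi u\|^2\prod_{i<t}\|\Psi u_i\|^2\Big]\ge\ell\,u^\T\Sigma u\;\E\prod_{i<t}\|\Psi u_i\|^2 .
\]
\end{lemma}
\begin{proof}
By a linear change of variables and scaling, we may assume $\Sigma=I$ and $u=e_1$. Use the rows of $\Psi$ in pairs as the real and imaginary parts of the rows of a complex matrix $Z$. For real $v$ we have $\|\Psi v\|^2=\sum_a|Z(a,:)v|^2$. Hence the product is a sum of terms $|F(Z)|^2$, where each $F$ is a holomorphic polynomial.

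Distinct monomials $Z^\beta$ are orthogonal, and $\E|Z_{a1}Z^\beta|^2=2(\beta_{a1}+1)\,\E|Z^\beta|^2$. Thus $\E|Z_{a1}F|^2\ge2\,\E|F|^2$. Sum over the $\ell/2$ values of $a$ and over the terms $F$.
\end{proof}

\begin{lemma}\label{lem-schur}
Let $\Lambda$ be positive definite, let $w$ be a unit vector, and let $\Lambda'$ be the Schur complement of $\Lambda$ onto $w^\perp$. For $\alpha>0$,
\[
\tr\Lambda^\alpha\ge(w^\T\Lambda w)^\alpha+\tr(\Lambda')^\alpha .
\]
\end{lemma}
\begin{proof}
Use the orthonormal basis formed by $w$ and eigenvectors of $\Lambda'$. The squared diagonal entries of the Cholesky factor $F$ of $\Lambda$ are $w^\T\Lambda w$ and the eigenvalues of $\Lambda'$. Weyl's inequality \cite{Weyl} states that $\sum_i|\lambda_i(F)|^{2\alpha}\le\sum_i\sigma_i(F)^{2\alpha}$, which is the claim.
\end{proof}

\begin{theorem}\label{thm-main}
Let $k<\operatorname{rank}(A)$, let $\ell$ be even, and let $\kappa$ be as in (\ref{kappa}). If $0<\alpha\le1$ and $\theta=2\alpha\kappa^\alpha/\ell<1$, then
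\begin{equation}\label{maxbound}
\E\rho^\alpha\le1+\frac{\theta(k+1)}{1-\theta}.
\end{equation}
For orthogonal elimination and $\ell\ge4$, we also have
\begin{equation}\label{avbound}
\sum_{t=0}^k\E\rho_t\le\frac{k+1}{\ell-2}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the law of the sketch given the pivots.} Let $\mathcal E_0,\ldots,\mathcal E_k$ be standard exponential variables, independent of each other and of the algorithm. Put $\tau_t=\mathcal E_t/\|\Omega R_t\|_F^2$, and let $\mathcal F_t$ be generated by $(\tau_i,j_i)_{i<t}$. Note that $R_t$ is $\mathcal F_t$-measurable, because the elimination step does not involve $\Omega$.

Write $u^{(j)}=R_t(:,j)$. If $u^{(j)}\ne0$, let $w^{(j)}$ be the vector that line 5 of Algorithm \ref{alg} assigns to it. Given $\Omega$ and $\mathcal F_t$, the pair $(\tau_t,j_t)$ has density
\[
\|\Omega u^{(j)}\|^2\exp(-s\|\Omega R_t\|_F^2)\qquad\text{at }(s,j).
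\]
By Bayes' formula, given $\mathcal F_t$ and $\tau_t>s$, the density of $\Omega$ is proportional to
\[
\prod_{i<t}\|\Omega u_i\|^2\;e^{-\frac12\tr(\Omega H_t(s)\Omega^\T)},\qquad H_t(s)=I+2\sum_{i<t}\tau_iR_iR_i^\T+2sR_tR_t^\T .
\]
Let $S(s)=\mathbb P(\tau_t>s\mid\mathcal F_t)$. Given $\mathcal F_t$ alone, $(\tau_t,j_t)$ has density $S(s)f_j(s)$, where by Lemma \ref{lem-gauss}
\begin{equation}\label{rate}
f_j(s)=\E\big[\|\Omega u^{(j)}\|^2\,\big|\,\mathcal F_t,\ \tau_t>s\big]\ge\ell\,(u^{(j)})^\T H_t(s)^{-1}u^{(j)} .
\end{equation}

\emph{Step 2: a potential.} Let $\Lambda_t(s)$ be the Schur complement of $H_t(s)$ onto $\mathcal L_t$. Equivalently, $\Lambda_t(s)^{-1}$ is the compression of $H_t(s)^{-1}$ to $\mathcal L_t$. Thus $\Lambda_t(s)\succeq I$, and $H_t(s)$ may be replaced by $\Lambda_t(s)$ in (\ref{rate}). Since the range of $R_t$ lies in $\mathcal L_t$,
\[
\Lambda_t(s)=\Lambda_t(0)+2sR_tR_t^\T .
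\]
Since $H_{t+1}(0)=H_t(\tau_t)$, the operator $\Lambda_{t+1}(0)$ is the Schur complement of $\Lambda_t(\tau_t)$ onto $\mathcal L_t\cap w_t^\perp$. Define
\[
\Phi_t(s)=\tr(\Lambda_t(s)^\alpha-I)\ge0,\qquad G_t=\Phi_t(\tau_t)-\Phi_t(0)\ge0,\qquad J_t=(w_t^\T\Lambda_t(\tau_t)w_t)^\alpha\ge1,
\]
and put $G=\sum_{t=0}^kG_t$. The potential starts at $\Phi_0(0)=0$. It rises by $G_t$ while we wait for a pivot. By Lemma \ref{lem-schur}, it falls by at least $J_t-1\ge0$ when that pivot is eliminated. Therefore
\begin{equation}\label{budget}
\sum_{t=0}^kJ_t\le K+G,\qquad\max_{t\le k}\Phi_t(\tau_t)\le G .
\end{equation}

\emph{Step 3: the falls pay for the rises.} Abbreviate $\Lambda=\Lambda_t(s)$, $u=u^{(j)}\ne0$ and $w=w^{(j)}$. By (\ref{kappa}) and the Cauchy--Schwarz inequality,
\[
\|u\|^2\le\kappa(w^\T u)^2\le\kappa\,(w^\T\Lambda w)(u^\T\Lambda^{-1}u).
\]
H\"older's inequality in an eigenbasis of $\Lambda$, followed by (\ref{rate}), gives
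\[
u^\T\Lambda^{\alpha-1}u\le(u^\T\Lambda^{-1}u)^{1-\alpha}\|u\|^{2\alpha}\le\frac{\kappa^\alpha}{\ell}(w^\T\Lambda w)^\alpha f_j(s).
\]
We have $\Phi_t'(s)=2\alpha\sum_j(u^{(j)})^\T\Lambda^{\alpha-1}u^{(j)}$. It follows that
\begin{align*}
\E[G_t\mid\mathcal F_t]&=\int_0^\infty S(s)\Phi_t'(s)\,ds\\
&\le\theta\sum_j\int_0^\infty S(s)f_j(s)\big((w^{(j)})^\T\Lambda_t(s)w^{(j)}\big)^\alpha ds=\theta\,\E[J_t\mid\mathcal F_t].
\end{align*}
With (\ref{budget}) this yields $\E G\le\theta(K+\E G)$.

To rearrange this inequality we need $\E G<\infty$. We have
\[
G\le Km\|H_k(\tau_k)\|^\alpha\le Km\Big(1+\sum_t(2\mathcal E_t\rho_t)^\alpha\Big).
\]
Only finitely many residuals can occur, and $\alpha<\ell/2$. So $\E\rho^\alpha<\infty$ by (\ref{small}), and $\E G$ is finite. We conclude that
\begin{equation}\label{EG}
\E G\le\frac{\theta K}{1-\theta}.
\end{equation}

\emph{Step 4: conclusion.} For $\kappa=\alpha=1$ we have $\theta=2/\ell$ and $G_t=2\mathcal E_t\rho_t$. Then (\ref{EG}) is (\ref{avbound}).

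In general, the function $x\mapsto(1+x)^\alpha-1$ is subadditive on $[0,\infty)$. Hence for each $t$,
\[
1+G\ge1+\Phi_t(\tau_t)\ge\big(1+\tr(\Lambda_t(\tau_t)-I)\big)^\alpha\ge(2\mathcal E_t\rho_t)^\alpha .
\]
Apply this at the first $t$ with $\rho_t=\rho$. This index and $\rho$ are independent of $\mathcal E_0,\ldots,\mathcal E_k$. By Jensen's inequality, $\E(2\mathcal E_0)^\alpha\ge e^{\alpha\E\ln(2\mathcal E_0)}\ge1$, because Euler's constant is less than $\ln2$. Thus $\E\rho^\alpha\le1+\E G$, and (\ref{maxbound}) follows.
\end{proof}

The bound (\ref{avbound}) is sharp, and it cannot be applied term by term. For $A=I_2$ and $\ell=4$, a computation with chi-squared variables gives $\E\rho_0=1/3$ and $\E\rho_1=2/3$, while $1/(\ell-2)=1/2$.

\subsection{Error bounds for matrices}

Given $\Omega$, a pivot sequence has probability $V^{-1}\prod_t\|\Omega u_t\|^2$. Consequently,
\begin{equation}\label{paths}
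\E[V\mid\Omega]=\sum_{(j_0,\ldots,j_k)}\prod_{t=0}^k\|\Omega u_t\|^2,
\end{equation}
where the sum runs over the sequences of linearly independent columns. In each term the vectors $u_t$ are fixed.

\begin{theorem}\label{thm-qr}
Let $\ell\ge4$ be even and $k\ge2r$. For every matrix $A$, Algorithm \ref{alg} with the random rule and orthogonal elimination satisfies
\[
\E\|R_k\|_F\le\frac{\ell}{\ell-2}\,(k+1)^{r/(k+1)}\,\Delta_r .
\]
\end{theorem}
\begin{proof}
In each term of (\ref{paths}) the $u_t$ are orthogonal, so the vectors $\Omega u_t$ are independent. By Lemma \ref{lem-det}(a), $\E V\le\ell^KD$.

Let $\bar\rho$ be the average of $\rho_0,\ldots,\rho_k$. The norms $\|R_t\|_F$ are non-increasing and at least $\Delta_t$. By the inequality of arithmetic and geometric means,
\[
\|R_k\|_F^{2(K-r)}\prod_{t<r}\Delta_t^2\le\prod_{t=0}^k\|R_t\|_F^2\le\bar\rho^{\,K}V .
\]
Put $a'=1/(2(K-r))$ and $a=Ka'$. Since $k\ge2r$, we have $a+a'\le1$. H\"older's inequality, (\ref{avbound}) and Lemma \ref{lem-det}(b) give
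\[
\E\|R_k\|_F\le(\E\bar\rho)^a\left(\frac{\E V}{\prod_{t<r}\Delta_t^2}\right)^{a'}\le\left(\frac{\ell}{\ell-2}\right)^aK^{ra'}\Delta_r .
\]
Finally, $a\le1$ and $a'\le1/K$.
\end{proof}

With $\ell=4$, the factor is at most $2\sqrt{2r+1}$ for $k=2r$, and it is a constant for $k$ of order $r\log r$. The factor $1+\varepsilon$ is reached with $\ell=O(1/\varepsilon)$ and $k=O(\varepsilon^{-1}r\log(r/\varepsilon))$. None of these bounds depends on the size or the condition number of $A$.

\begin{theorem}\label{thm-lu}
Let $\ell$ be even with $8\le\ell\le4m$, and let $k\ge2r$ and $0<\delta<1/3$. Put
\[
p=\frac{\log((k+2)/\delta)}{\log(\ell/4)} .
\]
For every $A\in\R^{m\times n}$, Algorithm \ref{alg} with the random rule and cross elimination satisfies, with probability at least $1-3\delta$,
\[
\rho\le m^p\qquad\text{and}\qquad\|R_{t_*}\|_F\le\delta^{-3/2}\,\ell\,m^{p+2}\sqrt{k+1}\,\Delta_r .
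\]
Here zero residuals are omitted from the maximum that defines $\rho$.
\end{theorem}
\begin{proof}
Take $\alpha=\log(\ell/4)/\log m\in(0,1]$, so that $\theta=\alpha/2\le1/2$. By (\ref{maxbound}), applied with $k$ replaced by $\operatorname{rank}(A)-1$ if that is smaller,
\[
\mathbb P(\rho>m^p)\le(k+2)(\ell/4)^{-p}=\delta .
\]
For the error bound we may assume $k<\operatorname{rank}(A)$. By (\ref{paths}), (\ref{kappa}) and Lemma \ref{lem-det}(a), $\E[V\mid\Omega]\le(m\|\Omega\|^2)^KD$. Also $\E\|\Omega\|^2\le\ell m$. So outside a further event of probability $2\delta$, we have $\|\Omega\|^2\le\ell m/\delta$ and $V\le\delta^{-1}(\ell m^2/\delta)^KD$. Apply Lemma \ref{lem-det}(c) with $\xi=1/\delta$ and $B=\ell m^2/\delta$.
\end{proof}

For fixed $\delta$, the factor is $m^{O(\log k)}$ when $\ell=8$. It is $m^{O(1/\varepsilon)}$ when $\ell$ is of order $k^\varepsilon$. With $k=2r$ and the same sketch size, Theorem \ref{thm-block} shows that the greedy rule can lose a factor of order $\exp(cr^{1-\varepsilon})$, for fixed $0<\varepsilon<1$ and large $r$.

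\subsection{Error bounds for the HOID}

Run Algorithm \ref{alg} with the random rule on each unfolding $X_{(i)}$, and let $C_i$ contain the $k_i$ selected fibers. Combining (\ref{modes}) with Theorems \ref{thm-qr} and \ref{thm-lu} gives the following result.

\begin{Corollary}
Let $k_i\ge2r_i$ for all $i$. Let $e_*$ be the least Frobenius error of an approximation of $\mathcal X$ with multilinear rank at most $(r_1,\ldots,r_d)$.
\begin{enumerate}
\item[(a)] With orthogonal elimination and four Gaussian vectors per mode,
\[
\E\|\mathcal X-\widehat{\mathcal X}\|_F\le2\sum_{i=1}^d(k_i+1)^{r_i/(k_i+1)}\,e_* .
\]
\item[(b)] With cross elimination and an even number $\ell$ of Gaussian vectors per mode, where $8\le\ell\le4\min_iI_i$, and for $0<\delta<1/(3d)$, with probability at least $1-3d\delta$,
\[
\|\mathcal X-\widehat{\mathcal X}\|_F\le\delta^{-3/2}\ell\sum_{i=1}^dI_i^{\,p_i+2}\sqrt{k_i+1}\;e_*,\qquad p_i=\frac{\log((k_i+2)/\delta)}{\log(\ell/4)} .
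\]
\end{enumerate}
\end{Corollary}
\begin{proof}
Every unfolding of the best approximation has rank at most $r_i$, so $\Delta_{r_i}(X_{(i)})\le e_*$. Moreover $\|(I-C_iC_i^\dagger)X_{(i)}\|_F\le\|R_t\|_F$ for every $t\le k_i$.
\end{proof}

In case (b), selecting the fibers of mode $i$ requires $\ell$ tensor-vector products, which can be formed in one pass, together with $k_i$ fibers and $k_i$ slices. Unlike the bounds in \cite{CWX}, neither estimate involves the number $\prod_{j\ne i}I_j$ of fibers, and the comparison rank $r_i$ may be far larger than the sketch size.

\section{Conclusion}

We have compared two ways of selecting many fibers from one small Gaussian sketch. Greedy pivots can leak enough information about the sketch for a fixed matrix to hide a large residual from it. Random pivots leak so little that, under orthogonal elimination, four recycled vectors satisfy on average the same bound as four fresh vectors per step.

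The counterexamples rely on near ties in exact arithmetic, and the matrix in Theorem \ref{thm-block} is strongly graded. They rule out worst-case guarantees, but they do not contradict the good behavior of greedy methods on typical data. We have not treated orthogonal elimination with larger blocks, or random pivots drawn in blocks, and we report no numerical experiments. It remains open whether the quasi-polynomial factor in Theorem \ref{thm-lu} is necessary when $\ell$ is constant.

\end{document}
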